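\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eapp}{\epsilon_{\mathrm{app}}}

\title{Tight Convergence Rates for Two Time-Scale Actor-Critic Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical actor-critic algorithm updates a policy and a linear TD(0) critic once per transition of a single trajectory, with step sizes of order $t^{-\sigma}$ and $t^{-\nu}$. Wu, Zhang, Xu and Gu proved that it reaches $\|\nabla J(\theta)\|^2\le\epsilon$ with $\tilde O(\epsilon^{-2.5})$ samples, and Chen and Zhao later obtained $\tilde O(\epsilon^{-2})$ with proportional step sizes. We leave the updates unchanged and determine how fast they converge. Under the assumptions of Wu et al., the worst-case rate is $\Theta(T^{-\min\{\sigma,\,1-\sigma,\,2\nu\}})$ for every $0<\nu<\sigma<1$. This gives sample complexity $O(\epsilon^{-2})$ with no logarithmic factor. If the log-policy also has a Lipschitz Hessian, as softmax policies with bounded features do, a data-dependent average of the iterates needs only $\tilde O(\epsilon^{-7/4})$ samples. Lower bounds show that neither exponent can be improved by another choice of $\nu<\sigma$ or by another way of averaging. The approximation error of the critic enters our upper bounds squared.
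\end{abstract}

\section{Introduction}

Actor-critic (AC) methods \cite{barto,konda00} learn a policy and a value function together. In the textbook version \cite{suttonbarto}, each transition produces one temporal difference (TD) error. The critic uses it for a TD(0) step and the actor uses it for a policy gradient step. There are no mini-batches, inner loops, momentum terms or resets. The method has two time-scales when the actor's step size $\alpha_t\asymp t^{-\sigma}$ decays faster than the critic's step size $\beta_t\asymp t^{-\nu}$.

Wu, Zhang, Xu and Gu \cite{wu} gave the first finite-time bound for this algorithm under Markovian sampling. With $J$ the average reward and $\eapp$ the approximation error of the critic, their main result is
\begin{equation}\label{eq:wu}
\min_{t\le T}\E\|\nabla J(\theta_t)\|^2
=O(\eapp)+\tilde O\big(T^{-(1-\sigma)}+T^{-\nu}+T^{-2(\sigma-\nu)}\big).
\end{equation}
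The best exponents in \eqref{eq:wu} give sample complexity $\tilde O(\epsilon^{-2.5})$. Chen and Zhao \cite{chenzhao} reached $\tilde O(\epsilon^{-2})$ by running the same updates on a single time-scale, and attributed the gap to the slower actor of the two time-scale method. Theirs is the best published bound we know for these updates. It matches the usual rate of stochastic gradient descent (SGD). Two questions remain. Which terms of \eqref{eq:wu} are real? And can the classical updates do better than $\epsilon^{-2}$?

We answer both. Our contributions are the following.
\begin{itemize}
\item Under the assumptions of \cite{wu}, we replace the right-hand side of \eqref{eq:wu} by
\[
O\big(\eapp^2+T^{-(1-\sigma)}+T^{-\sigma}+T^{-2\nu}\big).
\]
The term in $\sigma-\nu$ and all logarithms disappear, and the terms $T^{-\nu}$ and $\eapp$ are squared.
\item With one more derivative of the policy, we show that a computable average of the iterates has $\E\|\nabla J\|^2=O(\eapp^2)+\tilde O(T^{-4/7})$ when $(\sigma,\nu)=(3/7,2/7)$. The sample complexity is $\tilde O(\epsilon^{-7/4})$. To our knowledge, no exponent below $2$ was known for the classical updates with a general smooth policy class.
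\item We prove lower bounds that hold for every point in the convex hull of the iterates. They show that each of the three powers of $T$ above is necessary, and that the exponent $7/4$ is optimal for this algorithm.
\item On the technical side, earlier analyses charge the actor for the critic's mean squared error. We show that a change of variables turns the actor into stochastic gradient ascent whose squared bias is of the order of the \emph{square} of that error.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
 & Lipschitz derivative & $(\sigma,\nu)$ & Samples & Error floor\\
\midrule
Wu et al.\ \cite{wu} & $\nabla\log\pi_\theta$ & $(3/5,2/5)$ & $\tilde O(\epsilon^{-5/2})$ & $O(\eapp)$\\
Chen and Zhao \cite{chenzhao} & $\nabla\log\pi_\theta$ & $(1/2,1/2)$ & $\tilde O(\epsilon^{-2})$ & $O(\eapp)$\\
This paper & $\nabla\log\pi_\theta$ & $(1/2,1/4)$ & $\Theta(\epsilon^{-2})$ & $O(\eapp^2)$\\
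This paper, averaged output & $\nabla^2\log\pi_\theta$ & $(3/7,2/7)$ & $\tilde\Theta(\epsilon^{-7/4})$ & $O(\eapp^2)$\\
\bottomrule
\end{tabular}
\caption{Sample complexity of the updates in Algorithm~\ref{alg} on one Markovian trajectory.}
\end{table}

\noindent\textbf{Notation.} The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a linear or multilinear map. For a positive definite matrix $S$, let $\|x\|_S^2=x^\top Sx$. A \emph{constant} depends only on the reward bound, the numbers in the assumptions in force, and the parameters in \eqref{eq:steps}. It does not depend on $t$, $T$, the number of states or actions, or the dimensions of the actor and critic. The letters $C,c$ denote positive constants that may change from line to line. We write $X=O(Y)$ when $\|X\|\le CY$ holds surely, and $\tilde O$ also hides powers of logarithms.

\section{Related work}

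\noindent\textbf{Analysis of actor-critic methods.}
Xu et al.\ \cite{xu20a} obtained $\tilde O(\epsilon^{-2.5})$ for a different two time-scale method at the same time as \cite{wu}, and $\tilde O(\epsilon^{-2})$ with mini-batches and an inner loop \cite{xu20b}. Single time-scale bounds of order $\epsilon^{-2}$ were proved for independent samples in \cite{chensunyin,olshevsky} and, up to logarithms, for Markovian samples in \cite{chenzhao}. From these three papers we take two ideas: use the smoothness of the critic's target, and solve coupled inequalities for the actor and critic errors. The exponent $2$ is also known when the two time-scales are reversed \cite{panda25}. Panda and Bhatnagar \cite{panda26} prove a concentration bound for two time-scale AC when $J$ is strongly concave. The papers \cite{kumar26,hamza} study global optimality in finite MDPs, which is a different criterion.

Methods that change the update can be faster. Variance-reduced policy gradient needs $\tilde O(\epsilon^{-3/2})$ independent episodes \cite{huang}. Dong et al.\ \cite{dong} obtain the corresponding transient, up to an error floor, for a discounted AC method with importance-corrected momentum and a least-squares critic. Our results concern the classical updates, and our lower bound shows that these cannot reach the exponent $3/2$.

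\medskip\noindent\textbf{Two time-scale stochastic approximation.}
Decoupling the slow variable from the fast one by a linear substitution is a classical idea \cite{konda04,mokkadem}. Finite-time decoupling is known for linear systems \cite{kaledin} and for strongly monotone nonlinear systems \cite{han}. These results need a stable equilibrium of the slow variable, which a non-concave $J$ need not have. We treat Markovian noise with the Poisson equation, as in \cite{benveniste,karimi,kaledin}. Markovian noise is known to cause a bias proportional to the step size \cite{huo,lamouri}, and one of our lower bounds uses this effect. Our tail bound for the critic uses a recursion for exponential moments in the style of \cite{harvey}.

\medskip\noindent\textbf{Averaging in non-convex SGD.}
Fang, Lin and Zhang \cite{fang} showed that SGD with an adaptive average needs $\tilde O(\epsilon^{-7/4})$ steps, in our normalization, when the Hessian is Lipschitz. Their gradients are unbiased and independently sampled. Our averaging theorem follows their plan: either the iterates leave a small ball and the objective improves, or they stay and their average is nearly stationary. Splitting the space by the sign of the Hessian is also their idea. We prove the improvement step by a different argument, which allows a bias that depends arbitrarily on the noise. Drori and Shamir \cite{drori} proved an $\Omega(\epsilon^{-2})$ lower bound for averaged SGD when only the gradient is Lipschitz. We borrow their device of placing the noise in a fresh coordinate at each step. We combine it with the tendency of noise to push SGD toward low curvature \cite{blanc}.

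\section{Preliminaries}

\subsection{Markov decision processes}
An MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a transition kernel $\mathcal P(\cdot|s,a)$ and a reward $r(s,a)\in[-U_r,U_r]$. The policy $\pi_\theta(a|s)>0$ has parameter $\theta\in\RR^d$, score $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$ and stationary state distribution $\mu_\theta$. We write $O=(s,a,s')$ for a transition and $O_t=(s_t,a_t,s_{t+1})$. The symbol $\E_\theta$ is the expectation over $s\sim\mu_\theta$, $a\sim\pi_\theta(\cdot|s)$, $s'\sim\mathcal P(\cdot|s,a)$. The average reward and the value function of $\pi_\theta$ are
\[
J(\theta)=\E_\theta[r(s,a)],\qquad
V^{\pi_\theta}(s)=\sum_{t\ge0}\E\big[r(s_t,a_t)-J(\theta)\mid s_0=s\big].
\]

\subsection{Policy gradient theorem}
The policy gradient theorem \cite{sutton00} states that
\begin{equation}\label{eq:pg}
\nabla J(\theta)=\E_\theta\big[\big(r(s,a)+V^{\pi_\theta}(s')\big)\psi_\theta(s,a)\big].
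\end{equation}
The score has mean zero given $s$, so any function of $s$ may be subtracted inside the parentheses. We call $\theta$ an $\epsilon$-stationary point if $\|\nabla J(\theta)\|^2\le\epsilon$.

\subsection{The two time-scale actor-critic algorithm}
The critic approximates $V^{\pi_\theta}(s)$ by $\phi(s)^\top\omega$, where $\|\phi(s)\|\le1$, and $\eta$ estimates $J(\theta)$. Algorithm~\ref{alg} is the algorithm analyzed in \cite{wu}. In it, $\Pi_R$ is the projection onto the centered ball of radius $R$. Throughout,
\begin{equation}\label{eq:steps}
\alpha_t=\frac{c_\alpha}{(1+t)^\sigma},\qquad
\beta_t=\frac{c_\beta}{(1+t)^\nu},\qquad
\gamma_t=\frac{c_\gamma}{(1+t)^\nu},\qquad 0<\nu<\sigma<1,
\end{equation}
where $c_\alpha,c_\beta>0$ and $c_\gamma\in(0,1]$ are arbitrary.

\begin{algorithm}[ht]
\caption{Two time-scale actor-critic}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $s_0$, $\theta_0$, $\omega_0$ with $\|\omega_0\|\le R$, and $\eta_0\in[-U_r,U_r]$
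\FOR{$t=0,1,2,\dots$}
\STATE Draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and $s_{t+1}\sim\mathcal P(\cdot|s_t,a_t)$, and set $r_t=r(s_t,a_t)$
\STATE $\delta_t=r_t-\eta_t+(\phi(s_{t+1})-\phi(s_t))^\top\omega_t$
\STATE $\eta_{t+1}=\eta_t+\gamma_t(r_t-\eta_t)$
\STATE $\omega_{t+1}=\Pi_R(\omega_t+\beta_t\delta_t\phi(s_t))$
\STATE $\theta_{t+1}=\theta_t+\alpha_t\delta_t\psi_{\theta_t}(s_t,a_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{The averaged output.} Fix $T\ge3$. A \emph{block} is a set $I=\{k,\dots,l-1\}$ with $k=j2^i\ge T/2$ and $l=(j+1)2^i\le T$ for some integers $i,j\ge0$. Define
\begin{gather}
\Lambda_I=\sum_{t\in I}\alpha_t,\qquad
\bar\theta_I=\frac1{\Lambda_I}\sum_{t\in I}\alpha_t\theta_t,\qquad
D_I=\max_{k\le t\le l}\|\theta_t-\theta_k\|,\notag\\
\mathrm{cost}(I)=\frac{D_I}{\Lambda_I}+D_I^2+\sqrt{\frac{\log T}{|I|}}.\label{eq:cost}
\end{gather}
The averaged output $\hat\theta_T$ is $\bar\theta_I$ for a block of least cost among those with $\Lambda_I\ge1$. If there is no such block, set $\hat\theta_T=\theta_T$. This rule uses no extra samples and no problem constants, and it does not affect the trajectory. It can be run online with $O(\log T)$ stored vectors.

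\section{Main theory}

\subsection{Assumptions and propositions}
Define
\[
A(\theta)=\E_\theta\big[\phi(s)(\phi(s')-\phi(s))^\top\big],\qquad
b(\theta)=\E_\theta\big[(r(s,a)-J(\theta))\phi(s)\big].
\]
The next three assumptions are those of \cite{wu}. That paper also assumes that $\pi_\theta(a|s)$ is Lipschitz in $\theta$, which follows from the bound on the score.

\begin{assumption}\label{as:A}
There is $\lambda>0$ with $x^\top A(\theta)x\le-\lambda\|x\|^2$ for all $\theta$ and $x$.
\end{assumption}

\begin{assumption}\label{as:mix}
There are $m>0$ and $\rho\in(0,1)$ such that, under every fixed policy $\pi_\theta$, we have $d_{TV}(\PP(s_j\in\cdot\mid s_0=s),\mu_\theta)\le m\rho^j$ for all $s$ and $j\ge0$.
\end{assumption}

\begin{assumption}\label{as:pol}
For all $s,a,\theta,\theta'$, we have $\|\psi_\theta(s,a)\|\le B$ and $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le L_1\|\theta-\theta'\|$.
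\end{assumption}

As in \cite{wu}, the projection radius is $R=2U_r/\lambda$, the TD fixed point is $\omega^*(\theta)=-A(\theta)^{-1}b(\theta)$, and
\[
\eapp=\sup_\theta\Big(\E_\theta\big(\phi(s)^\top\omega^*(\theta)-V^{\pi_\theta}(s)\big)^2\Big)^{1/2}.
\]
Among our upper bounds, only the one for the averaged output needs the next assumption.

\begin{assumption}\label{as:hess}
For all $s,a,\theta,\theta'$, we have $\|\nabla^2\log\pi_\theta(a|s)-\nabla^2\log\pi_{\theta'}(a|s)\|\le L_2\|\theta-\theta'\|$.
\end{assumption}

Assumptions~\ref{as:pol} and~\ref{as:hess} both hold for $\pi_\theta(a|s)\propto\exp(\theta^\top x(s,a))$ with bounded features $x$. Indeed, the second and third derivatives of $-\log\pi_\theta$ are then cumulants of a bounded random vector.

Put $\bar\gamma=c_\gamma/c_\beta$. We collect the two estimation errors in one vector and name two sequences:
\[
z_t=\Big(\omega_t-\omega^*(\theta_t),\ \frac{\eta_t-J(\theta_t)}{\sqrt{\lambda\bar\gamma}}\Big),\qquad
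\kappa_t=\frac{\alpha_t}{\beta_t},\qquad \cE_t=\beta_t+\kappa_t^2 .
\]
Let $\cF_t$ be generated by $s_0,a_0,\dots,s_{t-1},a_{t-1},s_t$. We call $(\xi_t)$ a \emph{noise sequence} if $\xi_t$ is $\cF_{t+1}$-measurable, $\|\xi_t\|\le C$ and $\E[\xi_t|\cF_t]=0$. Both of our actor bounds rest on the following reduction.

\begin{proposition}\label{prop:red}
Under Assumptions~\ref{as:A}--\ref{as:pol}, there are $\cF_t$-measurable vectors $y_t$, a noise sequence $(\xi_t)$ and a constant $t_0$ such that, for all $t\ge t_0$,
\begin{align}
y_{t+1}&=y_t+\alpha_t\big(\nabla J(y_t)+\xi_t+e_t\big),\label{eq:sgd}\\
\|y_t-\theta_t\|&\le C\big(\kappa_t\|z_t\|+\alpha_t\big),\label{eq:close}\\
\|e_t\|&\le C\big(\eapp+\beta_t+\kappa_t\|z_t\|+\kappa_t\|\nabla J(y_t)\|+\mathbb I\{\|z_t\|\ge R/4\}\big).\label{eq:bias}
\end{align}
\end{proposition}

The important feature of \eqref{eq:bias} is that the critic error is multiplied by the vanishing factor $\kappa_t$.

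\subsection{Convergence of the actor}
Let $\mathcal T=\{\lceil T/2\rceil,\dots,T\}$.

\begin{theorem}\label{thm:actor}
Under Assumptions~\ref{as:A}--\ref{as:pol}, for every $T\ge3$,
\[
\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\E\|\nabla J(\theta_t)\|^2
\le C\Big(\eapp^2+\frac1{T^{1-\sigma}}+\frac1{T^{\sigma}}+\frac1{T^{2\nu}}\Big).
\]
\end{theorem}

The left-hand side dominates that of \eqref{eq:wu}. Averaging improves the term $T^{-\sigma}$, which comes from the actor's own noise.

\begin{theorem}\label{thm:avg}
Under Assumptions~\ref{as:A}--\ref{as:hess}, for every $T\ge3$, with probability at least $1-1/T$,
\[
\|\nabla J(\hat\theta_T)\|^2
\le C\Big(\eapp^2+\frac1{T^{1-\sigma}}+\frac{\log^{8/3}T}{T^{4\sigma/3}}+\frac{\log T}{T^{2\nu}}+\frac{\log T}{T^{4(\sigma-\nu)}}\Big).
\]
The same bound holds for $\E\|\nabla J(\hat\theta_T)\|^2$.
\end{theorem}

\subsection{Convergence of the critic}

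\begin{theorem}\label{thm:critic}
Under Assumptions~\ref{as:A}--\ref{as:pol}, there is a constant $C$ such that, for every $t\ge0$,
\[
\E\exp\Big(\frac{\|z_t\|^2}{C\cE_t}\Big)\le2 .
\]
In particular, for $t\ge1$, both $\E\|\omega_t-\omega^*(\theta_t)\|^2$ and $\E(\eta_t-J(\theta_t))^2$ are $O(t^{-\nu}+t^{-2(\sigma-\nu)})$.
\end{theorem}

\begin{remark}
The critic theorem of \cite{wu} bounds a time average of these errors by $\tilde O(t^{-(1-\nu)}+t^{-\nu}+t^{-2(\sigma-\nu)})$. Theorem~\ref{thm:critic} applies to each iterate, drops the first term and the logarithms, and gives sub-Gaussian tails.
\end{remark}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Fix the parameters in \eqref{eq:steps} and $p\in\{2,3\}$. There is $c>0$ such that, for all sufficiently large $T$, there are a finite MDP with four actions, a scalar feature and a policy class with the following properties.
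\begin{enumerate}
\item[(a)] Assumptions~\ref{as:A}--\ref{as:pol} hold with absolute constants, $U_r=1$ and $\eapp=0$. If $p=3$, Assumption~\ref{as:hess} also holds with an absolute constant.
\item[(b)] With probability at least $1/2$, Algorithm~\ref{alg} started at $\theta_0=0$ satisfies
\[
\min_{\theta\in\mathrm{conv}\{\theta_0,\dots,\theta_T\}}\|\nabla J(\theta)\|^2\ \ge\
\begin{cases}
c\,T^{-\min\{1-\sigma,\ \sigma,\ 2\nu\}},&p=2,\\
c\,T^{-\min\{1-\sigma,\ 4\sigma/3,\ 2\nu\}},&p=3.
\end{cases}
\]
\end{enumerate}
\end{theorem}

The theorem covers every rule that selects or averages iterates, even one that knows $J$. One of the hard instances has a dimension that grows with $T$, so optimality here refers to dimension-free bounds such as \eqref{eq:wu}.

\subsection{Convergence rate and sample complexity}

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:A}--\ref{as:pol} hold and let $\epsilon\in(0,1/2)$.
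\begin{enumerate}
\item[(a)] If $\sigma=1/2$ and $1/4\le\nu<1/2$, then $T=O(\epsilon^{-2})$ samples suffice for
\[
\min_{t\le T}\E\|\nabla J(\theta_t)\|^2\le\epsilon+O(\eapp^2).
\]
\item[(b)] If Assumption~\ref{as:hess} also holds and $(\sigma,\nu)=(3/7,2/7)$, then $T=O(\epsilon^{-7/4}\log^{14/3}(1/\epsilon))$ samples suffice for
\[
\E\|\nabla J(\hat\theta_T)\|^2\le\epsilon+O(\eapp^2).
\]
\item[(c)] For any step sizes \eqref{eq:steps} and any output in the convex hull of the iterates, the worst-case expected squared gradient norm is $\Omega(T^{-1/2})$ under Assumptions~\ref{as:A}--\ref{as:pol} and $\Omega(T^{-4/7})$ under Assumptions~\ref{as:A}--\ref{as:hess}, even when $\eapp=0$.
\end{enumerate}
\end{corollary}

\begin{remark}
When $\eapp=0$, Theorems~\ref{thm:actor} and~\ref{thm:lower} match up to constants for every $(\sigma,\nu)$. Theorems~\ref{thm:avg} and~\ref{thm:lower} match up to logarithms whenever $\nu\le2\sigma/3$. In particular, the rate $T^{-2/5}$ of \cite{wu} is correct for the exponents $(3/5,2/5)$ chosen there, but those exponents are not the best ones.
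\end{remark}

\begin{remark}
Chen and Zhao \cite{chenzhao} prove the bound $O(\eapp+T^{-1/2}\log^2T)$. They need the ratio $\alpha_t/\beta_t$ to lie below a problem-dependent threshold, and they assume that $\nabla\mu_\theta$ is Lipschitz. Part (a) is a smaller bound and holds for all $c_\alpha,c_\beta$. The smoothness of $\mu_\theta$ is derived in Lemma~\ref{lem:poisson}. Thus separating the time-scales costs nothing in the rate. Part (b) improves their sample complexity by a factor $\epsilon^{-1/4}$, up to logarithms.
\end{remark}

\section{Conclusion and discussion}
We determined the worst-case rate of the classical two time-scale actor-critic algorithm for every pair of step size exponents. Its sample complexity is $\Theta(\epsilon^{-2})$ under the standard assumptions. With one more derivative of the policy and an averaged output, it is $\tilde\Theta(\epsilon^{-7/4})$.

We did not optimize the constants in $\lambda$ or the mixing time, and they deteriorate as $\nu$ approaches $\sigma$. We also do not know whether the term $T^{-4(\sigma-\nu)}$ in Theorem~\ref{thm:avg} is necessary. It has no effect on the optimal exponent.

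\appendix

\section{Proof Sketch}

\noindent\textbf{Step 1: removing the critic error.}
The mean actor update is $h(\theta)+N(\theta)z$, where $h\approx\nabla J$, and the mean critic update is $M(\theta)z$. Both are affine in the critic error $z$. The term $Nz$ therefore cancels in the drift of $\theta_t-\kappa_tNM^{-1}z_t$. A further correction from the Poisson equation turns the Markovian noise into a martingale. This gives Proposition~\ref{prop:red}, and the usual ascent inequality then gives Theorem~\ref{thm:actor}.

\medskip\noindent\textbf{Step 2: averaging.}
Take a radius $\Delta\gtrsim\alpha^{1/3}$. If $y_t$ moves by $\Delta$ within about $1/(\alpha\Delta)$ steps, we show that $J$ increases by $\Delta^3$. To see this, we subtract the linear response to the noise, solved forward in time along concave directions and backward along convex ones. What is left is gradient ascent with a small error. Since $J$ is bounded, some window has no such movement once $T\gtrsim1/(\alpha\Delta^4)$. The average over that window has gradient $O(\Delta^2)$.

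\medskip\noindent\textbf{Step 3: lower bounds.}
We use one instance per term. In the first, the actor is too slow to climb a long slope. In the second, the actor's noise holds it at a barrier. In the third, the state remembers the sign of the critic's last increment, and this pushes the actor against the gradient.

\section{Preliminary Lemmas}

In this appendix, $p=2$ under Assumptions~\ref{as:A}--\ref{as:pol}, and $p=3$ if Assumption~\ref{as:hess} holds as well. We use three facts about the step sizes without comment: $1/(1+t)=O(\alpha_t)$; $\alpha_t=O(\beta_t)$; and $0\le x_t-x_{t+1}\le x_t/(1+t)$ for $x\in\{\alpha,\beta,\kappa\}$.

\subsection{Smoothness of Stationary Averages}
Call a map $F$ from $\RR^d$ to a Banach space \emph{$j$-regular} if $F,DF,\dots,D^{j-1}F$ exist and are bounded and Lipschitz, with all bounds being constants. Sums and products of $j$-regular maps are $j$-regular. The inverse of a $j$-regular family of operators is $j$-regular if its norm is bounded by a constant. This follows from $F_1^{-1}-F_2^{-1}=F_1^{-1}(F_2-F_1)F_2^{-1}$ and $D(F^{-1})=-F^{-1}(DF)F^{-1}$.

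Let $g(O)$ and $u(s)$ be bounded measurable functions with values in a finite-dimensional normed space. We give both function spaces the supremum norm and define
\[
\mathsf T_\theta g(s)=\sum_a\pi_\theta(a|s)\int g(s,a,s')\mathcal P(ds'|s,a),\qquad
\mathsf P_\theta u(s)=\sum_a\pi_\theta(a|s)\int u(s')\mathcal P(ds'|s,a).
\]

\begin{lemma}\label{lem:poisson}
Fix a state $s_\circ$. There is a $p$-regular family of linear operators $\mathsf U_\theta$ such that $u=\mathsf U_\theta g$ satisfies
\begin{equation}\label{eq:poisson}
u-\mathsf P_\theta u=\mathsf T_\theta g-\E_\theta g,\qquad u(s_\circ)=\E_\theta g .
\end{equation}
In particular, $\theta\mapsto\E_\theta g$ is $p$-regular whenever $g$ is bounded by a constant.
\end{lemma}

\begin{proof}
Since $\sum_a\|\nabla\pi_\theta(a|s)\|\le B$, we have $\sum_a|\pi_\theta(a|s)-\pi_{\theta'}(a|s)|\le B\|\theta-\theta'\|$. Also $\nabla\pi_\theta=\pi_\theta\psi_\theta$ and, if $p=3$, $\nabla^2\pi_\theta=\pi_\theta(\psi_\theta\psi_\theta^\top+\nabla\psi_\theta)$. Each is $\pi_\theta$ times a function that is bounded and Lipschitz in $\theta$, uniformly in $(s,a)$. Hence $\theta\mapsto\pi_\theta$ is $p$-regular in the norm $\sup_s\sum_a|\cdot|$. The operators $\mathsf T_\theta$ and $\mathsf P_\theta$ depend linearly on $\pi_\theta$, with operator norm at most this norm, so they are $p$-regular too.

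Let $\mathsf L_\theta u=u-\mathsf P_\theta u+u(s_\circ)$. Given $v$, put $\hat v=\sum_{j\ge0}(\mathsf P_\theta^jv-\mu_\theta v)$, where $\mu_\theta v=\int v\,d\mu_\theta$. Assumption~\ref{as:mix} gives $\|\hat v\|_\infty\le2m\|v\|_\infty/(1-\rho)$. The function $u=\hat v-\hat v(s_\circ)+\mu_\theta v$ satisfies $\mathsf L_\theta u=v$ and $u(s_\circ)=\mu_\theta v$.

If $\mathsf L_\theta u=0$, integrating against $\mu_\theta$ gives $u(s_\circ)=0$. Then $u=\mathsf P_\theta^ju\to\mu_\theta u$, so $u$ is constant and hence zero. Thus $\mathsf L_\theta$ is invertible with $\|\mathsf L_\theta^{-1}\|\le1+4m/(1-\rho)$. Take $\mathsf U_\theta=\mathsf L_\theta^{-1}\mathsf T_\theta$.
\end{proof}

For $g=r$, the function $u$ equals $V^{\pi_\theta}$ up to an additive constant. Differentiating \eqref{eq:poisson} and integrating against $\mu_\theta$ confirms \eqref{eq:pg} on a general state space.

\subsection{The Mean Updates}
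Write $w=(\omega,\eta/\sqrt{\lambda\bar\gamma})$ and $w^*(\theta)=(\omega^*(\theta),J(\theta)/\sqrt{\lambda\bar\gamma})$, so that $z_t=w_t-w^*(\theta_t)$. Since $\gamma_t\le1$, the iterates $w_t$ stay in the bounded set $\mathcal W$ where $\|\omega\|\le R$ and $|\eta|\le U_r$. With $\delta=r(s,a)-\eta+(\phi(s')-\phi(s))^\top\omega$, define
\[
G(O,w)=\big(\delta\,\phi(s),\ \sqrt{\bar\gamma/\lambda}\,(r(s,a)-\eta)\big),\qquad
H(O,\theta,w)=\delta\,\psi_\theta(s,a).
\]
A subscript $t$ means evaluation at $(O_t,\theta_t,w_t)$. Algorithm~\ref{alg} becomes
\[
w_{t+1}=\Pi(w_t+\beta_tG_t),\qquad \theta_{t+1}=\theta_t+\alpha_tH_t,
\]
where $\Pi$ is the Euclidean projection onto $\{\|\omega\|\le R\}$. Both $G$ and $H$ are bounded and Lipschitz in $(\theta,w)\in\RR^d\times\mathcal W$, uniformly in $O$.

\begin{lemma}\label{lem:mean}
The maps $J$ and $w^*$ are $p$-regular, and $\|\omega^*(\theta)\|\le R/2$. There are $1$-regular maps $M,N,h$ such that, with $z=w-w^*(\theta)$ and $\lambda_0=\min\{\lambda,\bar\gamma\}/2$,
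\begin{gather*}
\E_\theta G=M(\theta)z,\qquad \E_\theta H=h(\theta)+N(\theta)z,\\
z^\top M(\theta)z\le-\lambda_0\|z\|^2,\qquad \|h(\theta)-\nabla J(\theta)\|\le B\eapp .
\end{gather*}
Consequently $W=Dw^*$ and $K=NM^{-1}$ are $1$-regular.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:poisson} shows that $J$, $A$ and $b$ are $p$-regular. Since $\|A^{-1}\|\le1/\lambda$, so is $\omega^*$. We have $\|b\|\le\E_\theta|r-J|\le(\mathrm{Var}_\theta\, r)^{1/2}\le U_r$, and hence $\|\omega^*\|\le U_r/\lambda=R/2$. Direct computation gives
\[
M=\begin{pmatrix}A&-\sqrt{\lambda\bar\gamma}\,\E_\theta\phi(s)\\0&-\bar\gamma\end{pmatrix}.
\]
For $z=(z',z'')$, it follows that
\[
z^\top Mz\le-\lambda\|z'\|^2+\sqrt{\lambda\bar\gamma}\,\|z'\||z''|-\bar\gamma|z''|^2\le-\lambda_0\|z\|^2 .
\]
Since $\delta$ is affine in $w$, we may take $h=\E_\theta H(O,\theta,w^*(\theta))$ and $N=\E_\theta[\psi_\theta(\nabla_w\delta)^\top]$. These are $1$-regular by Lemma~\ref{lem:poisson} and Assumption~\ref{as:pol}. Finally, \eqref{eq:pg} gives $h-\nabla J=\E_\theta[(\phi(s')^\top\omega^*-V^{\pi_\theta}(s'))\psi_\theta(s,a)]$, and $s'$ has law $\mu_\theta$.
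\end{proof}

In particular, $z_t$, $\nabla J$, $h$ and $\eapp$ are bounded by constants.

\subsection{Probabilistic Lemmas}

\begin{lemma}\label{lem:noise}
Let $F(O,\theta,w)$ and $\tilde F(O,\theta,w)$ take values in the same Euclidean space. Suppose they are bounded and Lipschitz in $(\theta,w)\in\RR^d\times\mathcal W$ with constants uniform in $O$. Then there are a noise sequence $(\xi_t)$ and $\cF_t$-measurable vectors $u_t=O(1)$ such that
\[
F_t+\kappa_t\tilde F_t=\E_{\theta_t}\big[(F+\kappa_t\tilde F)(O,\theta_t,w_t)\big]+\xi_t+u_t-u_{t+1}+O(\beta_t).
\]
\end{lemma}

\begin{proof}
Let $g_t=(F+\kappa_t\tilde F)(\cdot,\theta_t,w_t)$ and $\hat u_t=\mathsf U_{\theta_t}g_t$. Both functions are $\cF_t$-measurable. Set $u_t=\hat u_t(s_t)$ and
\[
\xi_t=g_t(O_t)-\E_{\theta_t}g_t+\hat u_t(s_{t+1})-\hat u_t(s_t).
\]
By \eqref{eq:poisson}, $(\xi_t)$ is a noise sequence. The remainder in the claimed identity is $\hat u_{t+1}(s_{t+1})-\hat u_t(s_{t+1})$. It is $O(\beta_t)$ because $\theta_t$, $w_t$ and $\kappa_t$ each change by $O(\beta_t)$ in one step.
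\end{proof}

We also use three standard inequalities.
\begin{itemize}
\item \emph{Hoeffding's lemma.} If $|X|\le x$ and $\E X=0$, then $\E e^{X}\le e^{x^2/2}$.
\item \emph{Ville's inequality.} A nonnegative supermartingale started at $1$ ever reaches $x>0$ with probability at most $1/x$.
\item \emph{Pinelis' inequality} \cite[Theorem 3.5]{pinelis}. If $d_j$ are martingale differences in a Euclidean space and $\|d_j\|\le c_j$ for deterministic $c_j$, then $\PP(\|\sum_jd_j\|\ge x)\le2\exp(-x^2/(2\sum_jc_j^2))$.
\end{itemize}

\subsection{One Step of the Critic}
Let $z_t^+=w_t+\beta_tG_t-w^*(\theta_{t+1})$ be the error before projection. Since $w^*$ is $2$-regular,
\begin{equation}\label{eq:zplus}
z_t^+=z_t+\beta_t(G_t-\kappa_tW_tH_t)+O(\alpha_t^2).
\end{equation}
The projection fixes $w^*(\theta_{t+1})$ and $w_t$. Hence $\|z_{t+1}\|\le\|z_t^+\|$ and $z_{t+1}-z_t=O(\beta_t)$.

\begin{lemma}\label{lem:onestep}
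There are a noise sequence $(\xi_t)$, $\cF_t$-measurable vectors $u_t=O(1)$ and a constant $t_0$ such that $\Phi_t=\|z_t+\beta_tu_t\|^2$ satisfies, for $t\ge t_0$,
\[
\Phi_{t+1}\le\Phi_t-\lambda_0\beta_t\|z_t\|^2+2\beta_t\langle z_t,\xi_t\rangle+C\beta_t\big(\beta_t+\kappa_t^2\|h_t\|^2\big).
\]
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:mean} and~\ref{lem:noise} give
\[
G_t-\kappa_tW_tH_t=M_tz_t-\kappa_tW_t(h_t+N_tz_t)+\xi_t+u_t-u_{t+1}+O(\beta_t).
\]
Using $z_{t+1}-z_t=O(\beta_t)$, $\beta_t-\beta_{t+1}=O(\beta_t^2)$ and then \eqref{eq:zplus}, we get
\begin{align*}
\Phi_{t+1}-\Phi_t
&=\|z_{t+1}\|^2-\|z_t\|^2+2\beta_t\langle z_t,u_{t+1}-u_t\rangle+O(\beta_t^2)\\
&\le2\beta_t\langle z_t,\ G_t-\kappa_tW_tH_t+u_{t+1}-u_t\rangle+C\beta_t^2\\
&\le-2\lambda_0\beta_t\|z_t\|^2+C\beta_t\kappa_t\|z_t\|(\|h_t\|+\|z_t\|)+2\beta_t\langle z_t,\xi_t\rangle+C\beta_t^2 .
\end{align*}
Choose $t_0$ with $C\kappa_{t_0}\le\lambda_0/2$. Then apply $C\kappa_t\|z_t\|\|h_t\|\le\frac{\lambda_0}2\|z_t\|^2+\frac{C^2}{2\lambda_0}\kappa_t^2\|h_t\|^2$.
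\end{proof}

\section{Proof of Main Theorems and Propositions}

The proofs for the actor use Theorem~\ref{thm:critic}, whose proof in Section~\ref{sec:critic} needs only Lemma~\ref{lem:onestep}. When $T$ is fixed, we write $\alpha,\beta,\kappa$ for $\alpha_T,\beta_T,\kappa_T$. For $t\in\mathcal T$, each of $\alpha_t/\alpha$, $\beta_t/\beta$ and $\kappa_t/\kappa$ lies in $[1,2]$.

\subsection{Proof of Proposition~\ref{prop:red}}
Let $\chi_t=\mathbb I\{\|z_t\|\ge R/4\}$. If $\chi_t=0$, then $\|\omega_t\|<3R/4$ by Lemma~\ref{lem:mean}. The projection is then inactive, provided $t\ge t_0$ for a suitable constant $t_0$. In every case it moves its argument by at most $\beta_t\|G_t\|$. Hence $z_{t+1}=z_t^++O(\beta_t\chi_t)$ for $t\ge t_0$.

Since $K$ is $1$-regular, $\kappa_{t+1}K_{t+1}-\kappa_tK_t=O(\kappa_t\alpha_t)$. Together with \eqref{eq:zplus} and $\kappa_t\beta_t=\alpha_t$, this gives
\begin{align*}
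\kappa_{t+1}K_{t+1}z_{t+1}-\kappa_tK_tz_t
&=\kappa_tK_t(z_{t+1}-z_t)+O(\kappa_t\alpha_t\|z_{t+1}\|)\\
&=\alpha_t\big[K_tG_t-\kappa_tK_tW_tH_t+O(\beta_t+\kappa_t\|z_t\|+\chi_t)\big].
\end{align*}
The increment of $\theta_t-\kappa_tK_tz_t$ is therefore
\[
\alpha_t\big[(H_t-K_tG_t)+\kappa_tK_tW_tH_t+O(\beta_t+\kappa_t\|z_t\|+\chi_t)\big].
\]
Apply Lemma~\ref{lem:noise} with $F=H-KG$ and $\tilde F=KWH$. By Lemma~\ref{lem:mean},
\[
\E_\theta F=h+Nz-NM^{-1}Mz=h,\qquad \E_\theta\tilde F=O(\|h\|+\|z\|).
\]
With $\xi_t$ and $u_t$ from that application, define
\[
y_t=\theta_t-\kappa_tK_tz_t+\alpha_tu_t .
\]
Then \eqref{eq:close} holds. Since $(\alpha_{t+1}-\alpha_t)u_{t+1}=O(\alpha_t\beta_t)$,
\[
y_{t+1}-y_t=\alpha_t\big[h_t+\xi_t+O(\beta_t+\kappa_t\|z_t\|+\kappa_t\|h_t\|+\chi_t)\big].
\]
Finally, Lemma~\ref{lem:mean} and \eqref{eq:close} give $h_t=\nabla J(y_t)+O(\eapp+\kappa_t\|z_t\|+\alpha_t)$. Substituting this in both places proves \eqref{eq:sgd} and \eqref{eq:bias}. \qed

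\subsection{Proof of Theorem~\ref{thm:actor}}
Since $\nabla J$ is bounded, we may assume that $T$ exceeds any given constant. Let $\Gamma$, $\Gamma_y$ and $Z$ be the averages over $t\in\mathcal T$ of $\E\|\nabla J(\theta_t)\|^2$, $\E\|\nabla J(y_t)\|^2$ and $\E\|z_t\|^2$. Put
\[
\mathcal B=\eapp^2+\frac1{\alpha T}+\alpha+\beta^2 .
\]
We must show that $\Gamma\le C\mathcal B$.

The gradient of $J$ is Lipschitz and $y_{t+1}-y_t=O(\alpha_t)$. So \eqref{eq:sgd} gives
\[
\E J(y_{t+1})\ge\E J(y_t)+\frac{\alpha_t}2\E\|\nabla J(y_t)\|^2-\frac{\alpha_t}2\E\|e_t\|^2-C\alpha_t^2 .
\]
Theorem~\ref{thm:critic} gives $\PP(\|z_t\|\ge R/4)\le2e^{-c/\cE_t}\le C\beta_t^2$, because $\cE_t$ decays polynomially. Sum the last display over $\mathcal T$, and use $|J|\le U_r$ and \eqref{eq:bias}. The result is
\[
\Gamma_y\le C(\mathcal B+\kappa^2Z+\kappa^2\Gamma_y).
\]
For large $T$, the last term is absorbed by the left-hand side. Then \eqref{eq:close} yields
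\begin{equation}\label{eq:gain}
\Gamma\le2\Gamma_y+C(\kappa^2Z+\alpha^2)\le C(\mathcal B+\kappa^2Z).
\end{equation}
Next take expectations in Lemma~\ref{lem:onestep} and sum over $\mathcal T$. Since $0\le\Phi_t\le C$,
\[
Z\le C\Big(\frac1{\beta T}+\beta+\kappa^2(\Gamma+\eapp^2)\Big).
\]
We have $\kappa^2/(\beta T)=\kappa^3/(\alpha T)$ and $\kappa^2\beta=\kappa\alpha$. Hence $\kappa^2Z\le C(\mathcal B+\kappa^4\Gamma)$. Insert this in \eqref{eq:gain} and absorb $C\kappa^4\Gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:avg}}
We need two lemmas on quadratic functions, which are proved in Appendix~\ref{sec:tech}. Fix a step size $\tau>0$, an integer $\ell\ge1$, a symmetric matrix $Q$ with $\tau\|Q\|\le1/2$, and vectors $\xi_0,\dots,\xi_{\ell-1}$. Let $P_+$ be the spectral projection of $Q$ onto its positive eigenvalues, and let $P_-=\mathrm{Id}-P_+$ and $|Q|=Q(P_+-P_-)$. For $0\le j\le\ell$, define
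\begin{gather}
v_j=\tau\sum_{0\le i<j}(\mathrm{Id}+\tau Q)^{j-1-i}P_-\xi_i-\tau\sum_{j\le i<\ell}(\mathrm{Id}+\tau Q)^{j-1-i}P_+\xi_i,\label{eq:shadow}\\
S=|Q|+\frac{\mathrm{Id}}{\tau\ell},\qquad \mathsf N=\|v_0\|_S^2+\|v_\ell\|_S^2 .\notag
\end{gather}

\begin{lemma}\label{lem:quad}
Let $q$ be a quadratic function with Hessian $Q$. Suppose $y_{j+1}=y_j+\tau(\nabla q(y_j)+\xi_j+\tilde e_j)$ for $0\le j<\ell$, with arbitrary vectors $\tilde e_j$. Then
\[
q(y_\ell)-q(y_0)\ge\frac{\|y_\ell-y_0\|^2}{16\tau\ell}-\tau\sum_{j<\ell}\|\tilde e_j\|^2-14\,\mathsf N .
\]
\end{lemma}

\begin{lemma}\label{lem:N}
Suppose the $\xi_j$ are martingale differences bounded by a constant, and $Q$ is measurable with respect to the initial $\sigma$-field. If $T\ge\max\{\ell,3\}$, then $\mathsf N\le C\tau\log^2T$ with probability at least $1-T^{-4}$.
\end{lemma}

Put $\iota=\log T\ge1$ and define $\Delta>0$ by
\[
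\Delta^2=\eapp+\cE_T\sqrt\iota+(\alpha\iota^2)^{2/3}+(\alpha T)^{-1/2}.
\]
We show that $\|\nabla J(\hat\theta_T)\|\le C\Delta^2$ with probability at least $1-1/T$, which is the first claim. The bound in expectation follows because the remaining event contributes $O(1/T)$. Since $\nabla J$ is bounded, we may assume that $T$ is larger, and $\Delta$ smaller, than any given positive constant. By definition,
\begin{equation}\label{eq:scales}
\kappa\le\Delta,\qquad \alpha\iota^2\le\Delta^3,\qquad \frac1{\alpha T}\le\Delta^4 .
\end{equation}

\medskip\noindent\textbf{Step 1: a good event.}
Let $y_t,\xi_t,e_t$ be as in Proposition~\ref{prop:red}. By Lemma~\ref{lem:mean} with $p=3$, the Hessian of $J$ is bounded and Lipschitz. For $k<l$ in $\mathcal T$, let $\mathsf N_{k,l}$ be the quantity $\mathsf N$ built from $\tau=\alpha_k$, $\ell=l-k$, $Q=\nabla^2J(y_k)$ and $\xi_k,\dots,\xi_{l-1}$. This $Q$ is $\cF_k$-measurable, and $\alpha_k\|Q\|\le1/2$ for large $T$.

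Apply Theorem~\ref{thm:critic}, Pinelis' inequality, Lemma~\ref{lem:N} and a union bound. With probability at least $1-1/T$, for all $t\in\mathcal T$ and all $k<l$ in $\mathcal T$,
\begin{equation}\label{eq:good}
\|z_t\|^2\le C\cE_T\iota,\qquad
\Big\|\sum_{j=k}^{l-1}\alpha_j\xi_j\Big\|\le C\alpha\sqrt{(l-k)\iota},\qquad
\mathsf N_{k,l}\le C\alpha\iota^2 .
\end{equation}
The rest of the proof is deterministic on this event. Since $\cE_T\iota\to0$, the indicator in \eqref{eq:bias} vanishes for large $T$. Also $\kappa_t\|z_t\|\le C\cE_T\sqrt\iota$. Hence, for $t\in\mathcal T$,
\begin{equation}\label{eq:small}
\|y_t-\theta_t\|\le C\Delta^2,\qquad \|e_t\|\le C\big(\Delta^2+\Delta\|\nabla J(y_t)\|\big).
\end{equation}

\medskip\noindent\textbf{Step 2: leaving a ball increases $J$.}
Let $n=\lfloor c_0/(\alpha\Delta)\rfloor$, where $c_0\in(0,1]$ is chosen at the end of this step. The constants in this step do not depend on $c_0$. Suppose $k,k+n\in\mathcal T$, and suppose the first time $l>k$ with $\|y_l-y_k\|>\Delta$ satisfies $\ell=l-k\le n$. We claim that
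\begin{equation}\label{eq:gainJ}
J(y_l)-J(y_k)\ge\Delta^3 .
\end{equation}

One step has length $O(\alpha)=O(\Delta^3)$, so $\|y_l-y_k\|\le2\Delta$. For $k\le t<l$, \eqref{eq:small} gives $\nabla J(y_t)+e_t=\nabla J(y_k)+O(\Delta)$. By \eqref{eq:good} and \eqref{eq:scales}, the summed noise has norm at most $C\sqrt{\alpha\iota/\Delta}\le C\Delta$. Summing \eqref{eq:sgd} from $k$ to $l-1$ therefore gives
\[
\|\nabla J(y_k)\|\le C\Delta\Big(1+\frac1{\alpha\ell}\Big).
\]
Using \eqref{eq:small} again, we get $\|e_t\|\le C\Delta^2(1+1/(\alpha\ell))$ for $k\le t<l$.

Let $q$ be the second-order Taylor polynomial of $J$ at $y_k$. Then $y_{t+1}=y_t+\alpha_k(\nabla q(y_t)+\xi_t+\tilde e_t)$, where
\[
\tilde e_t=\nabla J(y_t)-\nabla q(y_t)+e_t+\Big(\frac{\alpha_t}{\alpha_k}-1\Big)\big(\nabla J(y_t)+\xi_t+e_t\big).
\]
Here $\nabla J(y_t)-\nabla q(y_t)=O(\Delta^2)$, and $|\alpha_t/\alpha_k-1|\le2n/T\le2\Delta^3$ by \eqref{eq:scales}. Thus
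\[
\alpha_k\sum_{t=k}^{l-1}\|\tilde e_t\|^2\le C\Delta^4\Big(\alpha\ell+\frac1{\alpha\ell}\Big).
\]
Apply Lemma~\ref{lem:quad}, and use $|J(y_l)-q(y_l)|\le C\Delta^3$, $\mathsf N_{k,l}\le C\Delta^3$ and $\alpha\ell\le c_0/\Delta$. For small $\Delta$,
\[
J(y_l)-J(y_k)\ge\frac{\Delta^2}{32\alpha\ell}-\frac{C\Delta^4}{\alpha\ell}-C\Delta^3\ge\Big(\frac1{64c_0}-C\Big)\Delta^3 .
\]
Fix $c_0$ so small that this implies \eqref{eq:gainJ} and that $(2U_r+1)c_0\le1/4$.

\medskip\noindent\textbf{Step 3: some block has small cost.}
Start at $k_0=\lceil T/2\rceil$. If $y$ leaves the ball of radius $\Delta$ around $y_{k_j}$ within $n$ steps, let $k_{j+1}$ be the exit time. Otherwise stop. By \eqref{eq:gainJ} and induction, every index $j$ that is reached satisfies $j\le2U_r/\Delta^3$ and
\[
k_j+n\le k_0+\Big(\frac{2U_r}{\Delta^3}+1\Big)n\le k_0+\frac{(2U_r+1)c_0}{\alpha\Delta^4}\le k_0+\frac T4\le T .
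\]
So the process stops at some $k$ with $k+n\le T$ and $\|y_t-y_k\|\le\Delta$ for $k\le t\le k+n$.

We have $n\ge2$ for small $\Delta$. The interval $[k,k+n]$ therefore contains both endpoints of a block $I$ with $n/4<|I|\le n/2$. For this block, $\Lambda_I\ge c_0/(8\Delta)\ge1$. Moreover $D_I\le C\Delta$ by \eqref{eq:small}, and $\iota/|I|\le C\alpha\Delta\iota\le C\Delta^4$. Hence $\mathrm{cost}(I)\le C\Delta^2$.

\medskip\noindent\textbf{Step 4: the cost bounds the gradient.}
Let $I=\{k,\dots,l-1\}$ be any block with $\Lambda_I\ge1$. Expand $\nabla J$ around $\bar\theta_I$. The linear terms average to zero, so \eqref{eq:small} gives
\[
\frac1{\Lambda_I}\sum_{t\in I}\alpha_t\nabla J(y_t)=\nabla J(\bar\theta_I)+O(D_I^2+\Delta^2).
\]
By \eqref{eq:sgd}, the left-hand side equals $\Lambda_I^{-1}\big(y_l-y_k-\sum_{t\in I}\alpha_t(\xi_t+e_t)\big)$. By \eqref{eq:good} and \eqref{eq:small}, its norm is at most
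\[
\frac{D_I}{\Lambda_I}+C\sqrt{\frac{\iota}{|I|}}+C\Delta^2+C\Delta\big(\|\nabla J(\bar\theta_I)\|+D_I\big).
\]
Use $\Delta D_I\le\Delta^2+D_I^2$ and $C\Delta\le1/2$. We obtain $\|\nabla J(\bar\theta_I)\|\le C(\mathrm{cost}(I)+\Delta^2)$. By Step 3, the selected block has cost at most $C\Delta^2$. \qed

\subsection{Proof of Theorem~\ref{thm:critic}}\label{sec:critic}
Use the notation of Lemma~\ref{lem:onestep}. Let $\vartheta_t=c_1/\cE_t$ for a small constant $c_1\in(0,1]$. We have $\vartheta_{t+1}\le(1+3/(1+t))\vartheta_t$, and hence $\vartheta_{t+1}\beta_t\le\vartheta_{t+1}\cE_t\le4c_1$. If $c_1$ is small enough, Hoeffding's lemma gives
\[
\log\E\big[e^{2\vartheta_{t+1}\beta_t\langle z_t,\xi_t\rangle}\mid\cF_t\big]
\le C\vartheta_{t+1}^2\beta_t^2\|z_t\|^2\le\tfrac12\lambda_0\vartheta_{t+1}\beta_t\|z_t\|^2 .
\]
Combine this with Lemma~\ref{lem:onestep}, $\|h_t\|\le C$ and $\|z_t\|^2\ge\Phi_t/2-C\beta_t^2$. For $t\ge t_0$,
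\[
\log\E\big[e^{\vartheta_{t+1}\Phi_{t+1}}\mid\cF_t\big]
\le\Big(1-\frac{\lambda_0\beta_t}4\Big)\vartheta_{t+1}\Phi_t+C\beta_t
\le\Big(1-\frac{\lambda_0\beta_t}8\Big)\vartheta_t\Phi_t+C\beta_t .
\]
Here we enlarged $t_0$ so that $3/(1+t)\le\lambda_0\beta_t/8\le1/2$, which is possible because $0<\nu<1$.

Let $x_t=\log\E e^{\vartheta_t\Phi_t}$. Jensen's inequality gives $x_{t+1}\le(1-\lambda_0\beta_t/8)x_t+C\beta_t$. By induction, $x_t\le\max\{x_{t_0},8C/\lambda_0\}$ for $t\ge t_0$. For $t\le t_0$, the variable $\vartheta_t\Phi_t$ is itself bounded by a constant. Since $\|z_t\|^2\le2\Phi_t+C\beta_t^2$, we get $\E\exp(c_1\|z_t\|^2/(2\cE_t))\le C$ for all $t$. Dividing the exponent by a large constant and applying Jensen's inequality lowers the bound to $2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We build three instances, with lower bounds of order $T^{-(1-\sigma)}$, $T^{-2\sigma(p-1)/p}$ and $T^{-2\nu}$. The theorem follows by choosing the one with the smallest exponent.

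\subsubsection{The Common Structure}
An action is a pair $(a,\tilde a)\in\{\pm1\}^2$, and its reward is $a$. The feature satisfies $\phi(s)\in\{\pm1\}$. The policy is
\[
\pi_\theta(a,\tilde a|s)=\frac{1+af(\theta)}2\cdot\frac{1+\tilde a\,g(\theta,s)}2,\qquad |f|\le\frac14,\quad |g|\le\frac12 .
\]
In each instance, the derivatives of $f$ and $g$ of orders $1,\dots,p$ are bounded by absolute constants. This gives Assumption~\ref{as:pol}, and Assumption~\ref{as:hess} if $p=3$. Assumptions~\ref{as:A} and~\ref{as:mix} will hold with $\lambda=1/2$, $m=1$ and $\rho=5/8$. Thus $R=4$ and $|\delta_t|\le10$.

The expected reward is $f(\theta)$ in every state. Hence $J=f$, $V^{\pi_\theta}=0$, $\omega^*=0$ and $\eapp=0$. The actor update is
\begin{equation}\label{eq:lbupdate}
\theta_{t+1}=\theta_t+\alpha_t\varrho_t\nabla f(\theta_t)+\alpha_t\delta_t\frac{\tilde a_t\nabla g(\theta_t,s_t)}{1+\tilde a_tg(\theta_t,s_t)},\qquad
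\varrho_t=\frac{a_t\delta_t}{1+a_tf(\theta_t)},
\end{equation}
and $|\varrho_t|\le14$. Let $\mathcal G$ be the event that $|\eta_t-f(\theta_t)|+2|\omega_t|\le1/4$ for all $t\ge t_0$. By Theorem~\ref{thm:critic},
\[
\PP(\mathcal G^c)\le\sum_{t\ge t_0}2e^{-c/\cE_t}\le\frac14
\]
once $t_0$ is large enough. All our instances share the same constants, so this threshold depends only on the parameters in \eqref{eq:steps}. On $\mathcal G$, for $t\ge t_0$, we have $|\delta_t-a_t|\le1/2$, and therefore
\begin{equation}\label{eq:sign}
\tfrac12\le a_t\delta_t\le\tfrac32,\qquad \tfrac25\le\varrho_t\le2 .
\end{equation}

\subsubsection{The Term $T^{-(1-\sigma)}$}
Let the next state be uniform on $\{\pm1\}$ regardless of the past, and let $\phi(s)=s$. Then $A=-1$. Take $d=1$, $g=0$ and $f(\theta)=\frac14\tanh(\varepsilon\theta)$, with $\varepsilon=(1+\sum_{t<T}\alpha_t)^{-1/2}$. By \eqref{eq:lbupdate}, $|\varepsilon\theta_t|\le\frac{14}4\varepsilon^2\sum_{j<T}\alpha_j\le4$ for all $t\le T$. On the interval $|\varepsilon\theta|\le4$, we have $f'(\theta)^2\ge c\varepsilon^2\ge cT^{-(1-\sigma)}$.

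\subsubsection{The Term $T^{-2\sigma(p-1)/p}$}
\noindent\textbf{The instance.}
Let $D=2T^2$. A state is a pair $(i,\phi)\in\{1,\dots,D\}\times\{\pm1\}$, whose second entry is the feature. The next state is uniform regardless of the past, so $A=-1$. Write $\theta=(x,y)\in\RR^D\times\RR$ and take $g(\theta,(i,\phi))=\frac12\sin x_i$. Define
\[
\Psi(X,Y)=Y-\sqrt{1+\|X\|^2}-\frac{4\|X\|^2}{1+\|X\|^2}(1+\sin Y).
\]
Along any unit-speed line in $X$, the function $1+\|X\|^2$ has the form $u_0^2+(u-u_1)^2$ with $u_0\ge1$. It follows, by polarization, that the derivatives of $\Psi$ of orders $1,2,3$ are bounded independently of $D$. We have
\begin{gather*}
\partial_Y\Psi=1-\frac{4\|X\|^2}{1+\|X\|^2}\cos Y,\qquad \nabla_X\Psi=-\mathfrak m X,\\
\mathfrak m=\frac1{\sqrt{1+\|X\|^2}}+\frac{8(1+\sin Y)}{(1+\|X\|^2)^2}\le17 .
\end{gather*}
If $\|X\|\le1/3$, then $\partial_Y\Psi\ge3/5$. Otherwise $\|\nabla_X\Psi\|\ge1/\sqrt{10}$. Thus $\|\nabla\Psi\|\ge1/4$ everywhere.

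Put $\chi_*=\frac14\cosh^{-2}(2)$. First enlarge $t_0$ so that $\alpha_{t_0}\le\chi_*/10$. Then choose a constant $\varepsilon>0$ with $68\varepsilon c_\alpha(t_0+1)\le1$ and $136\varepsilon\le1/16$. For large $T$, set
\[
\Delta=\alpha_T^{1/p}\le1,\qquad (X,Y)=\theta/\Delta,\qquad f(\theta)=\tfrac14\tanh\big(\varepsilon\Delta^p\Psi(X,Y)\big).
\]
The $j$-th derivative in $\theta$ of the argument of $\tanh$ is at most an absolute constant times $\Delta^{p-j}$. So $f$ has the required bounds. Its gradient is $\nabla f=\varepsilon\Delta^{p-1}\chi\nabla\Psi$, where $\chi=\frac14\cosh^{-2}(\varepsilon\Delta^p\Psi)\le\frac14$.

Let $\bar X=1/(\varepsilon\Delta^p)$, and consider the convex set $\mathcal K=\{\|X\|\le\bar X,\ -3\le Y\le1\}$. On $\mathcal K$ we have $\varepsilon\Delta^p|\Psi|\le1+12\varepsilon\le2$. Hence $\chi\ge\chi_*$ there, and
\[
\|\nabla f\|^2\ge c\Delta^{2(p-1)}\ge cT^{-2\sigma(p-1)/p}.
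\]
It remains to show that the iterates stay in $\mathcal K$ with probability at least $1/2$.

\medskip\noindent\textbf{The dynamics.}
The indices $i_0,\dots,i_{T-1}$ are distinct with probability at least $1-T^2/(2D)=3/4$. Assume that they are distinct and that $\mathcal G$ holds. Since $\nabla_xf$ is parallel to $x$, induction shows that $x_t$ is supported on $\{i_0,\dots,i_{t-1}\}$. The last term of \eqref{eq:lbupdate} is then $\pm\alpha_t\delta_t/2$ in coordinate $i_t$, and is orthogonal to $x_t$. Put $\zeta_t=\varepsilon\alpha_t\Delta^{p-2}\varrho_t\,\chi(\theta_t)$. For $t<T$,
\begin{equation}\label{eq:XY}
\|X_{t+1}\|^2=(1-\zeta_t\mathfrak m_t)^2\|X_t\|^2+\frac{\alpha_t^2\delta_t^2}{4\Delta^2},\qquad
Y_{t+1}=Y_t+\zeta_t\,\partial_Y\Psi(X_t,Y_t).
\end{equation}
We have $|\zeta_t|\le4\varepsilon\alpha_t\Delta^{p-2}\le1/(17(t_0+1))$. By \eqref{eq:sign}, $\zeta_t\ge0$ for $t\ge t_0$.

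\emph{First, $\|X_t\|\ge1$ for $t_0<t\le T$.} For large $T$, \eqref{eq:sign} and \eqref{eq:XY} give $\|X_{t_0+1}\|\ge\alpha_{t_0}/(4\Delta)\ge1$. If $\|X_t\|\ge1$ with $t_0<t<T$, then $\alpha_t\ge\Delta^p$ gives
\[
\|X_{t+1}\|^2\ge1-34\zeta_t+\frac{\alpha_t^2}{16\Delta^2}\ge1+\alpha_t\Delta^{p-2}\Big(\frac1{16}-136\varepsilon\Big)\ge1 .
\]

\emph{Second, $Y_t\in[-3,1]$ for $t\le T$.} Since $|\partial_Y\Psi|\le5$, each step changes $Y$ by at most $1/(t_0+1)$. So $|Y_t|\le1$ for $t\le t_0+1$. Now let $t>t_0$. If $Y_t\in[0,1]$, then $\|X_t\|\ge1$ gives $\partial_Y\Psi\le1-2\cos1<0$, and $Y$ does not increase. If $Y_t\in[-3,-2]$, then $\cos Y_t<0$, and $Y$ does not decrease. From $[-2,0]$, one step cannot leave $[-3,1]$.

\emph{Third, $\|X_t\|\le\bar X$ for $t\le T$.} One step changes $X$ by at most $C/\Delta$. Since $p\ge2$, we have $C(t_0+1)/\Delta\le\bar X/2$ for large $T$. It therefore suffices to show that $\|X_t\|$ does not increase when $t\ge t_0$ and $\bar X/2\le\|X_t\|\le\bar X$. In that case $(X_t,Y_t)\in\mathcal K$ and $\mathfrak m_t\|X_t\|^2\ge\|X_t\|/2\ge\bar X/4$. Hence
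\[
\|X_{t+1}\|^2-\|X_t\|^2\le-\zeta_t\mathfrak m_t\|X_t\|^2+\frac{\alpha_t^2}{\Delta^2}\le\frac{\alpha_t}{\Delta^2}\Big(\alpha_t-\frac{\chi_*}{10}\Big)\le0 .
\]
So all iterates up to time $T$ lie in $\mathcal K$.

\subsubsection{The Term $T^{-2\nu}$}
\noindent\textbf{The instance.}
The state is $s_t=(\phi_t,\tilde\phi_t)\in\{\pm1\}^2$, with feature $\phi_t$. The transitions are
\[
\phi_{t+1}=\tilde a_t\tilde\phi_t,\qquad \tilde\phi_{t+1}=a_t\phi_t .
\]
Under any $\pi_\theta$, each of the four next states has probability at least $3/32$. This gives Assumption~\ref{as:mix} with $m=1$ and $\rho=5/8$.

Let $d=1$. Let $g(\theta)$ be a fixed smooth function with compact support, such that $|g|\le1/2$, $g=0$ on $(-\infty,1]$ and $g'=-1/4$ on $[2,3]$. Then $A=g\,\E_\theta[\phi\tilde\phi]-1\le-1/2$. Take $f(\theta)=\frac14\tanh(\varepsilon\beta_T\theta)$, where the constant $\varepsilon\le\min\{1/32,1/c_\beta\}$ is fixed below. On $[-1,3]$, we have $|f|\le\varepsilon\beta_T$ and $c\beta_T\le f'\le\varepsilon\beta_T$. It suffices to show that the iterates stay in $[-1,3]$ with probability at least $1/2$.

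\medskip\noindent\textbf{The bias.}
Since $\delta_t=a_t-\eta_t+\omega_t(\tilde a_t\tilde\phi_t-\phi_t)$, the actor's update direction satisfies
\[
\E[H_t|\cF_t]=f'(\theta_t)+g'(\theta_t)\,\omega_t\tilde\phi_t .
\]
Define the noise sequences $\xi_t=H_t-\E[H_t|\cF_t]$ and $\xi_t'=\omega_t\phi_t(a_t-f(\theta_t))$. Work on $\mathcal G$ with $t>t_0$. Then $|\omega_t|<R$, so the projection was inactive at step $t-1$. By \eqref{eq:sign},
\[
\omega_t\tilde\phi_t=\omega_{t-1}\phi_{t-1}a_{t-1}+\beta_{t-1}a_{t-1}\delta_{t-1}\ge\xi'_{t-1}-|f(\theta_{t-1})|+\beta_t/2 .
\]
If in addition $t\le T$, $\theta_t\in[2,3]$ and $\theta_{t-1}\in[-1,3]$, it follows that
\begin{equation}\label{eq:push}
H_t\le\xi_t-\frac{\xi'_{t-1}}4+2\varepsilon\beta_T-\frac{\beta_t}8
\le\Big(\xi_t-\frac{\beta_t}{32}\Big)+\Big(-\frac{\xi'_{t-1}}4-\frac{\beta_t}{32}\Big).
\end{equation}

\noindent\textbf{The barrier.}
Let $d_t$ be either $\xi_t$ or $-\xi'_{t-1}/4$. Each is a martingale difference sequence, for the filtration shifted by one step in the second case. Both are bounded by an absolute constant $C_1$. Fix $k\ge1$ and put $\vartheta=1/(16C_1^2\kappa_k)$. For $t\ge k$ we have $\kappa_t\le\kappa_k$, so $\vartheta^2\alpha_t^2C_1^2/2\le\vartheta\alpha_t\beta_t/32$. By Hoeffding's lemma, $\exp(\vartheta\sum_{t=k}^{l-1}\alpha_t(d_t-\beta_t/32))$ is a supermartingale in $l$. Ville's inequality gives
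\[
\PP\Big(\exists\, l>k:\ \sum_{t=k}^{l-1}\alpha_t\Big(d_t-\frac{\beta_t}{32}\Big)\ge\frac14\Big)\le\exp\Big(-\frac1{64C_1^2\kappa_k}\Big).
\]
Enlarge $t_0$ so that these probabilities, summed over $k>t_0$ and both choices of $d_t$, total at most $1/4$. Also make it so large that $|\theta_{t+1}-\theta_t|\le1/2$ for $t\ge t_0$. Then choose $\varepsilon$ so that, in addition, $14\varepsilon c_\alpha c_\beta(t_0+1)\le1$. With probability at least $1/2$, the event $\mathcal G$ holds and none of these deviations occurs. Assume this from now on.

While $\theta_t\le1$, the step is $\alpha_t\varrho_tf'(\theta_t)$. Hence $|\theta_t|\le1$ for $t\le t_0+1$. Later steps from $\theta_t\le1$ are nonnegative by \eqref{eq:sign}, so $\theta_t\ge-1$ throughout.

Suppose $l\le T$ is the first time with $\theta_l>3$. Let $k-1$ be the last earlier time with $\theta_{k-1}<2$. Then $k>t_0$, $\theta_k\le5/2$, and \eqref{eq:push} holds for $k\le t<l$. Thus
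\[
\frac12<\theta_l-\theta_k=\sum_{t=k}^{l-1}\alpha_tH_t<\frac14+\frac14,
\]
which is a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor}}
Each iteration uses one sample. In part (a), the bound of Theorem~\ref{thm:actor} is $O(\eapp^2+T^{-1/2})$. In part (b),
\[
1-\sigma=4\sigma/3=2\nu=4(\sigma-\nu)=4/7,
\]
so the bound of Theorem~\ref{thm:avg} is $O(\eapp^2+T^{-4/7}\log^{8/3}T)$. Solving for $T$ gives both claims. Part (c) follows from Theorem~\ref{thm:lower}, because $\min\{1-\sigma,\sigma\}\le1/2$ and $\min\{1-\sigma,4\sigma/3\}\le4/7$. \qed

\section{Proof of Technical Lemmas}\label{sec:tech}

\subsection{Proof of Lemma~\ref{lem:quad}}
Definition \eqref{eq:shadow} gives $v_{j+1}=(\mathrm{Id}+\tau Q)v_j+\tau\xi_j$. Put $x_j=y_j-v_j$, $g_j=\nabla q(x_j)$ and $d_j=g_j+\tilde e_j$. Since $\nabla q$ is affine,
\[
x_{j+1}=x_j+\tau d_j,\qquad g_{j+1}=g_j+\tau Qd_j .
\]
Write $\mathsf G=\tau\sum_{j<\ell}\|g_j\|^2$ and $\mathsf E=\tau\sum_{j<\ell}\|\tilde e_j\|^2$. As $\tau\|Q\|\le1$,
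\[
q(x_{j+1})-q(x_j)\ge\tau\langle g_j,d_j\rangle-\frac\tau2\|d_j\|^2=\frac\tau2\big(\|g_j\|^2-\|\tilde e_j\|^2\big).
\]
Therefore $q(x_\ell)-q(x_0)\ge(\mathsf G-\mathsf E)/2$.

Next we bound the gradients at the two ends. Since $\|S^{-1}Q\|\le1$,
\begin{align*}
\big|\|g_{j+1}\|_{S^{-1}}^2-\|g_j\|_{S^{-1}}^2\big|
&=\tau\big|\langle S^{-1}Qd_j,\ g_j+g_{j+1}\rangle\big|\\
&\le\tau\|d_j\|\big(2\|g_j\|+\|d_j\|\big)\le5\tau\big(\|g_j\|^2+\|\tilde e_j\|^2\big).
\end{align*}
Since $\|S^{-1}\|\le\tau\ell$, we also have $\min_{j<\ell}\|g_j\|_{S^{-1}}^2\le\mathsf G$. Hence $\|g_j\|_{S^{-1}}^2\le6(\mathsf G+\mathsf E)$ for all $0\le j\le\ell$. For $j\in\{0,\ell\}$, this gives
\begin{align*}
|q(y_j)-q(x_j)|&\le\|g_j\|_{S^{-1}}\|v_j\|_S+\tfrac12\|v_j\|_S^2\\
&\le\tfrac1{48}\|g_j\|_{S^{-1}}^2+13\|v_j\|_S^2\le\tfrac18(\mathsf G+\mathsf E)+13\|v_j\|_S^2 .
\end{align*}
Consequently
\begin{equation}\label{eq:quadgain}
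q(y_\ell)-q(y_0)\ge\tfrac14\mathsf G-\tfrac34\mathsf E-13\,\mathsf N .
\end{equation}
Finally, $y_\ell-y_0=\tau\sum_jg_j+\tau\sum_j\tilde e_j+v_\ell-v_0$ and $\|v_j\|^2\le\tau\ell\|v_j\|_S^2$. The Cauchy--Schwarz inequality gives $\|y_\ell-y_0\|^2\le4\tau\ell(\mathsf G+\mathsf E+\mathsf N)$. Solve for $\mathsf G$ and substitute in \eqref{eq:quadgain}. \qed

\subsection{Proof of Lemma~\ref{lem:N}}
By \eqref{eq:shadow},
\[
S^{1/2}v_\ell=\sum_{i<\ell}\tau S^{1/2}(\mathrm{Id}+\tau Q)^{i}P_-\,\xi_{\ell-1-i},\qquad
S^{1/2}v_0=-\sum_{i<\ell}\tau S^{1/2}(\mathrm{Id}+\tau Q)^{-1-i}P_+\,\xi_i .
\]
The matrices are measurable with respect to the initial $\sigma$-field, so both sums are sums of martingale differences. For $x\in[0,1]$ and $i\ge0$,
\[
x(1-x)^{2i}\le\frac1{i+1},\qquad x(1+x)^{-2(i+1)}\le\frac1{i+1}.
\]
Apply these with $x$ equal to $\tau$ times the absolute value of an eigenvalue of $Q$. In either sum, the $i$-th matrix has squared norm at most $\tau\big(\frac1{i+1}+\frac1\ell\big)$. These bounds add up to at most $\tau(2+\log\ell)$. By Pinelis' inequality, each sum has squared norm at most $C\tau\log^2T$, except on an event of probability at most $T^{-4}/2$. \qed

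\end{document}
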